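# Agents That Choose Their Own Discount Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic optimality is defined relative to a discount function, and the agents known to achieve it in all computable environments are incomputable. We ask what an agent needs if it may choose the discount function itself. We prove that an oracle computes a policy that is strongly asymptotically optimal for some discount function exactly when it computes a 1-generic sequence. Such an oracle also computes a suitable discount function. Consequently an ordinary coin-tossing algorithm can be strongly asymptotically optimal, for a discount function that it announces, with probability arbitrarily close to 1. We also show that almost every policy is weakly asymptotically optimal for some discount function.

## 1 Introduction

A general agent should eventually do as well as one that was told its environment in advance. Lattimore and Hutter [LH11] gave two versions of this requirement. A policy is *strongly* asymptotically optimal if the gap between its value and the optimal value tends to zero, and *weakly* asymptotically optimal if the gap tends to zero on average.

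For the class of computable deterministic environments they ruled out the strong version when the effective horizon is computable. They achieved the weak version for geometric discounting, and showed that no computable policy achieves it for any discount function. They left open whether coin tosses can replace incomputability, and they pointed out that nothing tells us how to choose a discount function.

Later work has treated the discount function as given. There is a weakly asymptotically optimal policy computable from the halting problem, under a sublinearity condition on the horizon [LH15b, Theorem 15]. Thompson sampling is asymptotically optimal in mean [LLOH16]. The stochastic policy Inq is strongly asymptotically optimal for bounded horizons, with values averaged over its own future coin tosses [CCH19]. In the class of all computable environments, each of these agents needs an incomputable subroutine.

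Here we reverse the quantifiers. *Which agents are asymptotically optimal for some discount function, and how hard are they to compute?* We give three answers.

1. Strong asymptotic optimality is exactly as hard as producing a 1-generic sequence. Every 1-generic policy has the property for a mixture of geometric discount functions. Conversely, every policy that has it, for any discount function, computes a 1-generic.
2. For every $\delta>0$, a Turing machine with fair coins and no other oracle can output, with probability at least $1-\delta$, a discount function together with a deterministic policy that is strongly asymptotically optimal for it. The expected gap also vanishes in all computable stochastic environments.
3. A policy whose action at each history is a coin toss is almost surely weakly asymptotically optimal for some discount function.

The machine in the second result chooses its discount function and runs a small risk of hanging. We prove that without either concession even weak asymptotic optimality has probability zero. This settles the question about stochastically computable agents in [LH11].

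The closest work in spirit is [LH15a], which shows that the optimality of AIXI depends on the choice of prior and that every policy is Pareto optimal. We find that asymptotic optimality depends similarly on the choice of discount function.

## 2 Notation and Definitions

**Histories and Policies.** The action space is $\mathcal B=\{0,1\}$. A percept $x=(o,r)$ consists of an observation from a finite set and a rational reward in $[0,1]$. The history before time $t$ is $h_t=y_1x_1\cdots y_{t-1}x_{t-1}$. A *policy* is a function from histories to actions, so policies are always deterministic. A computable enumeration of the histories identifies the set of policies with the compact space $\mathcal B^\infty$.

We write $\pi'\sim_t\pi$ if the two policies agree on all histories $h_k$ with $k<t$. Every neighbourhood of $\pi$ contains $\{\pi':\pi'\sim_t\pi\}$ for all large $t$. The bracket $[\![\cdot]\!]$ is 1 if its argument is true and 0 otherwise.

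**Environments and Optimality.**

**Definition 1 (Environment).** An environment $\mu$ assigns to each history and action a probability distribution on percepts. It is *computable* if these probabilities are uniformly computable reals, and *deterministic* if they are all 0 or 1. We write $\mathcal M^+$ for the class of computable environments and $\mathcal M$ for its deterministic members.

**Definition 2 (Discount Function).** A discount function is a sequence $\gamma_k\ge0$ such that $\Gamma_t:=\sum_{k\ge t}\gamma_k$ is positive and finite for all $t$. Its effective horizon $H_t(p)$ is the least $h\ge0$ with $\sum_{k=t}^{t+h}\gamma_k>p\Gamma_t$. To *compute* $\gamma$ means to compute $\gamma_k$ to any precision, uniformly in $k$.

The value of a policy is $V^\pi_\mu(h_t)=\Gamma_t^{-1}\mathbf E^\pi_\mu[\sum_{k\ge t}\gamma_kr_k\mid h_t]$, and $V^*_\mu=\max_\pi V_\mu^\pi$.

**Definition 3 (Asymptotic Optimality).** The *gap* at time $t$ is
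$$\Delta_t(\mu,\pi,\gamma):=\mathbf E^\pi_\mu\big[V^*_\mu(h_t)-V^\pi_\mu(h_t)\big].$$
A policy $\pi$ is *strongly asymptotically optimal* for $\gamma$ if $\Delta_t\to0$ for all $\mu\in\mathcal M$. It is *weakly asymptotically optimal* for $\gamma$ if $\frac1n\sum_{t\le n}\Delta_t\to0$ for all $\mu\in\mathcal M$.

For deterministic $\mu$ the expectation is trivial, and these are the notions of [LH11]. For stochastic $\mu$, the statement $\Delta_t\to0$ is asymptotic optimality in mean [LLOH16].

Let $F_{\mu,\gamma}(\pi):=\mathbf E^\pi_\mu\sum_k\gamma_kr_k$. A policy can be changed independently after each $h_t$, so
$$\Gamma_t\,\Delta_t(\mu,\pi,\gamma)=\max_{\pi'\sim_t\pi}F_{\mu,\gamma}(\pi')-F_{\mu,\gamma}(\pi).\tag{1}$$
We identify $\beta\in(0,1)$ with the discount function $(1-\beta)\beta^{k-1}$. A *geometric mixture* has the form $\gamma_k=\sum_av_a(1-\beta_a)\beta_a^{k-1}$ with summable weights $v_a>0$. It is positive, decreasing and convex. By (1),
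$$\Delta_t(\mu,\pi,\gamma)\le\sum_a\frac{v_a\beta_a^{t-1}}{\Gamma_t}\,\Delta_t(\mu,\pi,\beta_a),\qquad \Gamma_t=\sum_av_a\beta_a^{t-1}.\tag{2}$$

For computable $\mu$ and rational $\beta$, the function $F_{\mu,\beta}$ is computable on $\mathcal B^\infty$, because both $\mathbf E^\pi_\mu r_k$ and $\mathbf E^\pi_\mu(1-r_k)$ can be approximated from below. Maximising over $\mathcal B^\infty$ preserves computability. Hence (1) shows that $\Delta_t(\mu,\pi,\beta)$ is computable from $\pi$, uniformly in $t$, $\beta$ and a program for $\mu$.

**Generic Sequences.**

**Definition 4 (1-Generic).** A sequence $z\in\mathcal B^\infty$ *meets* a set $W$ of strings if some prefix of $z$ is in $W$. It *avoids* $W$ if some prefix of $z$ has no extension in $W$. It is *1-generic* if it meets or avoids every computably enumerable (c.e.) set.

Equivalently, if $z$ lies outside an effectively open set, then so does a neighbourhood of $z$. The 1-generics form a comeagre set.

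A *machine* is a Turing machine with an oracle of fair coin tosses. It *outputs* a sequence, policy or discount function if, with the coins fixed, it computes that object on all inputs. We use two known facts.

- **(G1)** Every incomputable c.e. set computes a 1-generic [DH10, Section 2.24].
- **(G2)** For every $\delta>0$ some machine outputs a 1-generic with probability at least $1-\delta$. This is due to Kurtz and Kautz [Kur81, Kau91]. See [BP17, Section 1.4] for a proof in this form.

## 3 Non-Existence of Asymptotically Optimal Policies

The negative theorem has three parts. The first is a lower bound that holds for all discount functions at once. The other two limit what coin tosses can do.

**Theorem 5.**

1. *If $\pi$ is strongly asymptotically optimal for some discount function, then $\pi$ computes a 1-generic.*
2. *Fix any discount function $\gamma$. Every machine has probability 0 of outputting a policy that is weakly asymptotically optimal for $\gamma$.*
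3. *Suppose a machine outputs a policy with probability 1. Then almost surely this policy is not strongly asymptotically optimal for any discount function. If the machine also outputs a discount function with probability 1, then almost surely the policy is not weakly asymptotically optimal for it.*

Part 1 uses environments that the policy cannot tell apart, as in [LH11, Theorem 8]. That argument must compute the horizon, which is now arbitrary. We show that a failure of genericity would let the environment read a bound on the horizon from the agent's own actions. Part 2 extends a remark in [CCH19], using the majority vote argument of [LMSS56]. All environments in these proofs have constant observations.

*Proof of Theorem 5, Part 1.* Let $W_1,W_2,\dots$ be the c.e. sets of strings. Let $W_e[k]$ consist of the strings of length at most $k$ that enter $W_e$ within $k$ steps.

Actions at odd times are *data*, $z_i:=y_{2i-1}$, and $z[t]$ denotes the data played before time $t$. Put
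$$w_e(t):=\min\{k\ge t: W_e[k]\text{ contains an extension of }z[t]\},$$
with $\min\emptyset=\infty$. For $e\ge1$, the odd multiples of $2^e$ belong to *button* $e$, and action 1 at such a time *presses* it. A press at time $t$ is *effective* unless an earlier press has locked that button at time $t$. An effective press locks the button at all times in $[t,2w_e(t))$. Other presses do nothing.

Define $\mu$ by
$$r_k:=\frac12-\sum_{e\text{ locked at time }k}2^{-e-1}.$$
The sum is finite, and whether $k<2w_e(t)$ can be decided from the actions before time $t$. Therefore $\mu\in\mathcal M$.

Let $y$ be the action sequence of $\pi$ in $\mu$, and let $z$ be its data. Clearly $\pi$ computes $z$. We claim that $z$ is 1-generic. Suppose that it neither meets nor avoids $W_e$. Then $w_e(t)<\infty$ for all $t$ along $y$.

Call a deviation from $y$ at time $t$ *quiet* if it presses no button from time $t$ on. A quiet deviation keeps the locks begun before $t$ and adds none. Its reward in $\mu$ is therefore never lower than that of $y$.

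*Step 1: $w_e$ bounds the horizon.* Let $\nu$ pay 1 at time $k$ if $z[k]$ has a prefix in $W_e[k]$, and otherwise agree with $\mu$. Since $z$ does not meet $W_e$, the policy also plays $y$ in $\nu$. A quiet deviation at time $t$ can spell out a string of $W_e[w_e(t)]$, and so receive reward 1 from time $2w_e(t)$ on. Hence $\Delta_t(\nu,\pi,\gamma)\ge\Gamma_{2w_e(t)}/(2\Gamma_t)$, and strong asymptotic optimality gives
$$\Gamma_{2w_e(t)}/\Gamma_t\to0.\tag{3}$$

*Step 2: the policy stops pressing button $e$.* Suppose $y$ presses it effectively at time $t$. A quiet deviation at $t$ leaves it unlocked for ever, so
$$\Delta_t(\mu,\pi,\gamma)\ge2^{-e-1}\big(1-\Gamma_{2w_e(t)}/\Gamma_t\big).$$
By (3) there are only finitely many effective presses of button $e$. Each of its locks ends, so from some time $T$ on it is never pressed.

*Step 3: contradiction.* Let $\nu'$ agree with $\mu$, except that it pays 1 for ever starting from the first press of button $e$ at a time $t\ge T$. The policy plays $y$ in $\nu'$ too. Therefore $\Delta_t(\nu',\pi,\gamma)\ge\frac12$ at every $t\ge T$ that belongs to button $e$. This is impossible, since $\nu'\in\mathcal M$. ∎

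*Proof of Theorem 5, Part 2.* Let $S$ be the event that the machine succeeds, and suppose $P(S)>0$. By the Lebesgue density theorem we can fix finitely many coins so that $P(S)>0.9$.

For $a\in\mathcal B^\infty$ let $\mu_a$ pay $[\![y_t=a_t]\!]$. Then
$$\Delta_t(\mu_a,\pi,\gamma)=\frac1{\Gamma_t}\sum_{k\ge t}\gamma_k[\![y_k\ne a_k]\!].\tag{4}$$
We compute $a$ recursively. Given $a_{<t}$, the action $y_t$ is a partial computable function of the coins that is defined on $S$. Simulate it until it has halted on a set of measure greater than $0.9$, and let $a_t$ be a least likely answer on that set.

Then $P(S\cap\{y_t\ne a_t\})\ge0.45-0.1$ for all $t$. By (4), the integral of $\Delta_t(\mu_a,\pi,\gamma)$ over $S$ is at least $0.35$ for all $t$. But $\mu_a\in\mathcal M$, so the averages of these integrals tend to 0 by bounded convergence. ∎

*Proof of Theorem 5, Part 3.* The data sequence $z$ of Part 1 is almost surely defined, so its law is computable. Fix a rational $\delta>0$. For the $i$th binary string, compute an extension that is a prefix of $z$ with probability less than $\delta2^{-i}$. These extensions form a c.e. set that no sequence avoids and that $z$ meets with probability at most $\delta$. Hence $z$ is almost surely not 1-generic, and the proof of Part 1 gives the first claim. The second claim is proved in the appendix. ∎

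## 4 Existence of Strong Asymptotically Optimal Policies

A generic policy behaves badly for long stretches. Infinitely often, however, it plays almost optimally for a very long time with respect to some geometric rate close to 1. We will build a discount function from these rates.

There are two difficulties. The bad stretches might do lasting damage. Also, we must find the good rates without knowing which programs describe environments.

Call a program $e$ *valid* if it computes an environment $\mu_e$. This requires that it halts on all inputs, that its approximations are consistent, and that their limits form probability distributions. These are $\Pi^0_2$ conditions. So there is a c.e. relation $\mathrm{ok}(e,n)$ that holds for all $n$ if $e$ is valid and for only finitely many $n$ otherwise.

Number the pairs $(e,c)$ of a program and a positive integer as $i=1,2,\dots$, and call $i$ valid if its program is. Let
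$$\beta_n:=1-\frac1{2n},\qquad L_n:=\min\big\{L\in\mathbb N:(\beta_n/\beta_{n+1})^{L}\le2^{-4^{n+2}}\big\}.$$

For $i=(e,c)$, the *test* $(i,j,n)$ is the following computation with oracle $\pi$. It waits for $\mathrm{ok}(e,n)$ and then tries to verify that
$$\Delta_t(\mu_e,\pi,\beta_n)<1/c\quad\text{for all }j\le t\le L_n.\tag{5}$$
For valid $i$ it halts if and only if (5) holds.

**Definition 6 (The Agent's Discount Function).** Let $\pi$ be a policy and $b:\mathbb N\to\mathbb N$ non-decreasing. The test $(i,j,n)$ *passes* if it halts within $b(n)$ steps. For $n\ge j\ge1$ define the score
$$q_j(n):=\sum_{i=1}^j2^{j-i}\,[\![(i,j,n)\text{ passes}]\!].$$
The pair $(j,n)$ is a *record* if $q_j(n)>q_j(m)$ for all $j\le m<n$. Its *rank* is $\rho=2^{j+1}-q_j(n)$ and its *weight* is $v_{j,n}=2^{-\rho^2}$. Define
$$\gamma^{\pi,b}_k:=\sum_{\text{records }(j,n)}v_{j,n}(1-\beta_n)\beta_n^{k-1}.$$

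Every $(j,j)$ is a record. For each $j$ there are at most $2^j$ records, and we call the last one $(j,n_j)$. Their ranks lie in $(2^j,2^{j+1}]$, so different records have different ranks and the weights sum to less than 1. Records with $n>N$ contribute at most $1/(2N)$ to any $\gamma_k^{\pi,b}$. Thus $\gamma^{\pi,b}$ is a geometric mixture computable from $\pi$ and $b$. The use of lexicographic scores is borrowed from Friedberg's construction of a maximal set [Fri58].

Say that $b$ *escapes* $\pi$ if, for every total function $d$ computable from $\pi$, we have $b(m)\ge d(m)$ for infinitely many $m$. Every policy is escaped by some non-decreasing $b$, because it computes only countably many functions.

**Theorem 7.** *Let $\pi$ be 1-generic and let $b$ be a non-decreasing function that escapes $\pi$. Then $\Delta_t(\mu,\pi,\gamma^{\pi,b})\to0$ for every $\mu\in\mathcal M^+$. In particular, every 1-generic policy is strongly asymptotically optimal for some geometric mixture.*

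**Corollary 8.** *The following are equivalent for an oracle $A$.*

1. *$A$ computes a 1-generic.*
2. *$A$ computes a policy $\pi$ and a geometric mixture $\gamma$ such that $\Delta_t(\mu,\pi,\gamma)\to0$ for all $\mu\in\mathcal M^+$.*
3. *$A$ computes a policy that is strongly asymptotically optimal for some discount function.*

*Every incomputable c.e. set is such an oracle. Moreover, for every $\delta>0$ some machine outputs a pair $(\pi,\gamma)$ as in statement 2 with probability at least $1-\delta$.*

Some remarks:

1. The guarantee holds with the machine's coins fixed. It does not rely on averaging over rare exploratory actions.
2. The horizon is necessarily enormous at times. If a computable $f$ bounded $H_t(1/2)$, then one button with locks $[t,t+f(t)]$ would give the contradiction in Steps 2 and 3 above.
3. The machine computes the terms $\gamma_k$. We do not claim that it computes the tails $\Gamma_t$.

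The proof needs three lemmas. In the first two, $\pi$ is 1-generic, $\mathcal E\subset\mathcal M^+$ is finite, and $\xi$ is the environment that draws a member of $\mathcal E$ uniformly and then imitates it. The function $F_{\xi,\beta}$ is the mean of the $F_{\mu,\beta}$, so $\Delta_t(\xi,\cdot,\beta)$ is computable by (1).

The first lemma says that a generic policy runs enough experiments. It is an off-policy form of merging of opinions [BD62].

**Lemma 9 (Learning).** *Let $\mu\in\mathcal E$ and $\epsilon>0$. There is an $s$ such that, for all $t\ge s$ and all discount functions $\gamma$,*
$$\Delta_t(\mu,\pi,\gamma)\le|\mathcal E|\,\Delta_t(\xi,\pi,\gamma)+2\epsilon.$$

*Proof.* Let $\mu(h)$ be the probability of the percepts in $h$ given its actions, and put $Z_t:=\mu(h_t)/\xi(h_t)\in[0,|\mathcal E|]$. When any policy $\pi'$ acts in $\xi$, this is a bounded martingale. Its limit $Z_\infty$ is the density of the law of play in $\mu$ with respect to the law in $\xi$. Let
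$$\Psi(\pi'):=\mathbf E^{\pi'}_\xi Z_\infty^2=\sup_t\mathbf E_\xi^{\pi'}Z_t^2.$$
Each expectation on the right is the sum of $\mu(h)^2/\xi(h)$ over the histories of a given length that are consistent with $\pi'$ and have $\mu(h)>0$. Hence $\{\Psi>\lambda\}$ is effectively open for rational $\lambda$.

Choose a rational $\lambda$ with $\Psi(\pi)<\lambda<\Psi(\pi)+\epsilon^2/2$. By genericity, $\Psi\le\lambda$ on a neighbourhood of $\pi$. So for all large $t$ and all $\pi'\sim_t\pi$,
$$\mathbf E_\xi^{\pi'}(Z_\infty-Z_t)^2=\Psi(\pi')-\mathbf E^\pi_\xi Z_t^2\le\epsilon^2.$$
With $R:=\Gamma_t^{-1}\sum_{k\ge t}\gamma_kr_k\in[0,1]$, this gives
$$\Big|\mathbf E^{\pi'}_\mu R-\mathbf E^\pi_\xi\big[Z_tV^{\pi'}_\xi(h_t)\big]\Big|=\Big|\mathbf E^{\pi'}_\xi\big[(Z_\infty-Z_t)R\big]\Big|\le\epsilon.$$
Apply this once to a maximiser $\pi'$ in (1) and once to $\pi$. We obtain
$$\Delta_t(\mu,\pi,\gamma)\le2\epsilon+\mathbf E^\pi_\xi\big[Z_t\,(V^*_\xi(h_t)-V^\pi_\xi(h_t))\big],$$
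and the bound $Z_t\le|\mathcal E|$ finishes the proof. ∎

The second lemma deals with lasting damage. A loss that is felt at all rates close to 1 is never recovered, and bounded rewards leave room for only finitely many such losses of a given size.

**Lemma 10 (Planning).** *For every $\epsilon>0$ there is an $s$ such that infinitely many $n$ satisfy*
$$\Delta_t(\xi,\pi,\beta_n)<\epsilon\quad\text{for all }s\le t\le L_n.\tag{6}$$

*Proof.* Let $M_n(t):=\max_{\pi'\sim_t\pi}F_{\xi,\beta_n}(\pi')$. This lies in $[0,1]$ and is non-increasing in $t$. Let $O_{s,N}$ be the set of policies that satisfy (6) for some $n\ge N$. It is effectively open.

Suppose the lemma is false, and fix any $s$. Then $\pi\notin O_{s,N}$ for some $N$. By genericity there is an $s'>s$ such that no $\pi'\sim_{s'}\pi$ lies in $O_{s,N}$.

Let $n\ge N$, and let $\pi'\sim_{s'}\pi$ attain $M_n(s')$. By (1), $\Delta_t(\xi,\pi',\beta_n)=0$ for $t\ge s'$. For $s\le t<s'$,
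$$\beta_n^{t-1}\Delta_t(\xi,\pi',\beta_n)=M_n(t)-M_n(s')\le M_n(s)-M_n(s').$$
Since $\pi'\notin O_{s,N}$, one of the latter gaps is at least $\epsilon$. As $\beta_n\to1$, it follows that
$$M_n(s)-M_n(s')\ge\epsilon\beta_n^{s'}\ge\epsilon/2\quad\text{for all large }n.$$
Iterate the step from $s$ to $s'$ more than $2/\epsilon$ times, and take $n$ large enough for all these steps. Then $M_n$ falls by more than 1, a contradiction. ∎

**Lemma 11 (Last Records).** *Under the hypotheses of Theorem 7, if $i$ is valid then the test $(i,j,n_j)$ passes for all large $j$.*

*Proof.* Let $I$ be the set of valid $i'\le i$. Apply Lemmas 9 and 10 to their environments, with $\epsilon$ sufficiently small. We obtain an $s$ such that, for every $j\ge s$, there are infinitely many $n$ for which all tests $(i',j,n)$ with $i'\in I$ halt.

Let $j\ge\max(s,i)$ be so large that $\mathrm{ok}(e',n)$ fails whenever $n\ge j$ and $e'$ is the program of an invalid $i'\le i$. Let $d(m)$ be the least $d$ such that, for some $n\in[m,d]$, all tests $(i',j,n)$ with $i'\in I$ halt within $d$ steps. This function is total and computable from $\pi$. Hence $b(m)\ge d(m)$ for some $m\ge j$. Since $b$ is non-decreasing, there is an $n\ge j$ at which all these tests pass.

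Write scores with $j$ binary digits. The first $i$ digits of this $q_j(n)$ are the indicator of $I$. No score $q_j(n')$ has a 1 outside $I$ among its first $i$ digits. So the largest score, $q_j(n_j)$, begins with the same $i$ digits. ∎

*Proof of Theorem 7.* Fix a valid $i=(e,c)$. By Lemma 11, for any sufficiently large $j_0$ the test $(i,j,n_j)$ passes for all $j\ge j_0$. The *share* of a record at time $t$ is
$$\sigma_{j,n}(t):=v_{j,n}\beta_n^{t-1}/\Gamma_t.$$
By (2) the shares sum to 1. We will use the inequality
$$\sum_{\rho'>\rho}2^{-\rho'^2}\le2^{-\rho}\,2^{-\rho^2}\tag{7}$$
to help show that three kinds of record have small total share.

*Expired records, with $t>L_n$.* The record $(n+1,n+1)$ has weight at least $2^{-4^{n+2}}$. Therefore
$$\sigma_{j,n}(t)\le v_{j,n}\,2^{4^{n+2}}(\beta_n/\beta_{n+1})^{t-1}.$$
This tends to 0 for each fixed record, and it is at most $v_{j,n}$ once $t>L_n$. By dominated convergence the total share of the expired records tends to 0. For large $t$, all of the finitely many records with $j<j_0$ have expired.

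*Premature records, with $j>t$.* Their ranks exceed that of $(t,t)$, so by (7) their total weight is at most $2^{-t}v_{t,t}$. Also $\Gamma_t\ge v_{t,t}\beta_t^{t-1}\ge v_{t,t}/2$. Their total share is therefore at most $2^{1-t}$.

*Superseded records, with $j\ge j_0$ and $n<n_j$.* Such a record has a larger rank and a smaller $\beta_n$ than $(j,n_j)$. By (7), those with a given $j$ have total share at most $2^{-j}\sigma_{j,n_j}(t)$. Together they have share at most $2^{-j_0}$.

For large $t$, every remaining record is of the form $(j,n_j)$ with $j_0\le j\le t\le L_{n_j}$. Its test passes, so $\Delta_t(\mu_e,\pi,\beta_{n_j})<1/c$ by (5). All gaps are at most 1, and so (2) gives
$$\limsup_{t\to\infty}\Delta_t(\mu_e,\pi,\gamma^{\pi,b})\le1/c+2^{-j_0}.$$
Let $j_0\to\infty$ and then $c\to\infty$. ∎

*Proof of Corollary 8.* Statement 2 trivially implies statement 3, which implies statement 1 by Theorem 5.

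For the remaining implication, split a 1-generic into its odd and even bits, $\pi$ and $u$. Both are 1-generic, because the two projections are computable open maps. In particular $u$ has infinitely many ones. Let $b(m)$ be the position of the $m$th.

We check that $b$ escapes $\pi$. Let $d=\Phi^\pi$ be total, where $\Phi$ is an oracle program, and fix $N$. Consider the pairs $(\pi',u')$ such that, for some $m\ge N$, the computation $\Phi^{\pi'}(m)$ halts and the first $\Phi^{\pi'}(m)$ bits of $u'$ contain fewer than $m$ ones. This set is effectively open. It intersects every neighbourhood of $(\pi,u)$, since we may keep $\pi$ and replace a tail of $u$ by zeros. By genericity it contains $(\pi,u)$, so $b(m)>d(m)$ for some $m\ge N$.

Theorem 7 now gives statement 2. The same procedure works for every 1-generic, so the final claims follow from (G1) and (G2). ∎

## 5 Existence of Weak Asymptotically Optimal Policies

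Now draw $\pi$ from the uniform measure, so that the action at each history is an independent coin toss. By Theorem 5 it is almost surely not strongly asymptotically optimal for any discount function. The weak notion behaves differently.

**Theorem 12.** *Let $g:\mathbb N\to\mathbb N$ be non-decreasing and unbounded. Almost every policy is weakly asymptotically optimal for some discount function such that, for each $p<1$, we have $H_t(p)\le g(t)$ for all large $t$. The same holds with $\mathcal M$ replaced by any countable class of deterministic environments.*

The idea is to put weight only on times at which the policy was lucky. The difficulty is that $\ell$ lucky actions in a row take exponentially long to appear, and the actions taken while waiting may also affect the reward. We must find a scale at which they usually do not.

For deterministic $\mu$ and $t\le T+1$, let $U_\mu(t,T)$ be the largest reward at time $T$ that can be reached after following $\pi$ before time $t$. Thus $U_\mu(T+1,T)$ is the reward that $\pi$ actually receives. For a finite class $\mathcal E$ put
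$$D(t,T):=\sum_{\mu\in\mathcal E}\big[U_\mu(t,T)-U_\mu(T+1,T)\big].$$
This lies in $[0,|\mathcal E|]$ and is non-increasing in $t$. Call a time $t$ *$(\mathcal E,\epsilon,G)$-bad* if $D(t,T)>\epsilon$ for all $T\in[t,t+G)$.

**Lemma 13.** *For every finite class $\mathcal E$ of deterministic environments and every $\epsilon\in(0,1)$, there is a $G$ such that almost surely the $(\mathcal E,\epsilon,G)$-bad times have upper density at most $\epsilon$.*

The proof is in the appendix.

*Proof of Theorem 12.* Let $\mathcal E_m$ consist of the first $m$ environments. Lemma 13 gives $G_m$ such that almost surely the set $B_m$ of $(\mathcal E_m,2^{-m},G_m)$-bad times has upper density at most $2^{-m}$. Fix a policy for which this holds for all $m$.

Choose $N_1<N_2<\cdots$ such that $g(N_m)\ge G_m$ and $|B_m\cap[1,n]|\le2^{1-m}n$ for all $n\ge N_m$. Write $m(t)=m$ when $N_m\le t<N_{m+1}$. Let $B$ consist of all $t<N_1$ and all $t$ with $t\in B_{m(t)}$. For every $M$,
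$$|B\cap[1,n]|\le N_M+n\sum_{m\ge M}2^{1-m},$$
so $B$ has density 0.

We cut time greedily into intervals $[t,T]$, as in the proof of the ergodic theorem in [KW82]. Let $t$ be the first time not yet covered. If $t\in B$, take $T=t$. Otherwise take $T\in[t,t+G_{m(t)})$ with $D(t,T)\le2^{-m(t)}$ for the class $\mathcal E_{m(t)}$. Set $\gamma_T:=2^{-T^2}$ at right endpoints and $\gamma_k:=0$ elsewhere.

For $k$ in the interval $[t,T]$, inequality (7) gives $\gamma_T/\Gamma_k\ge1-2^{-T}$. Hence $H_k(p)\le T-k\le g(k)$ for large $k$. If $t\notin B$ and $\mu\in\mathcal E_{m(t)}$, then also
$$\Delta_k(\mu,\pi,\gamma)\le D(k,T)+2^{-T}\le2^{-m(t)}+2^{-T}.$$
So the gap tends to 0 outside $B$, and therefore tends to 0 on average. ∎

## 6 Discussion

**Summary.** Once the discount function is free, the oracles that can compute a strongly asymptotically optimal agent are exactly those that compute a 1-generic. For coin-tossing machines, Theorem 5, Corollary 8 and Theorem 12 determine which notions can be achieved with positive probability.

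| | $\gamma$ fixed in advance | $\gamma$ output by the machine | $\gamma$ any function of the coins |
|---|---|---|---|
| Machine almost surely never hangs | neither | neither | weak only |
| Machine may hang with probability $\delta$ | neither | strong and weak | strong and weak |

**Consequences.** Corollary 8 should not be read as a design for an intelligent agent. Replacing each reward $r$ by $1-r$ is a computable permutation of the histories, so it preserves genericity. Hence every 1-generic policy also has a geometric mixture under which its value approaches the *worst* possible value in every environment of $\mathcal M$.

Asymptotic optimality therefore says little about an agent unless the discount function is chosen first, or is suitably restricted. Requiring it to be positive, decreasing and convex is not enough. Nor is requiring the agent to compute it.

**Assumptions/Limitations.** We took rewards to be rational so that a policy is a countable object with a Turing degree. We give no rates of convergence and no bounds on running time. The discount functions of Theorem 12 are far from monotone, unlike those of Theorem 7.

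**Open Questions.**

1. Can the machine of Corollary 8 achieve almost sure convergence in stochastic environments, rather than convergence in mean?
2. Which oracles compute a policy that is weakly asymptotically optimal for some discount function?
3. How does Corollary 8 change if the oracle must also compute the tails $\Gamma_t$?

## References

[BD62] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33, 1962.

[BP17] L. Bienvenu and L. Patey. Diagonally non-computable functions and fireworks. *Information and Computation* 253, 2017. arXiv:1411.6846.

[CCH19] M. K. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019. arXiv:1903.01021.

[DH10] R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[Fri58] R. Friedberg. Three theorems on recursive enumeration. *Journal of Symbolic Logic* 23, 1958.

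[Kau91] S. Kautz. *Degrees of Random Sets*. PhD thesis, Cornell University, 1991.

[Kur81] S. Kurtz. *Randomness and Genericity in the Degrees of Unsolvability*. PhD thesis, University of Illinois, 1981.

[KW82] Y. Katznelson and B. Weiss. A simple proof of some ergodic theorems. *Israel Journal of Mathematics* 42, 1982.

[LH11] T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011. arXiv:1107.5537.

[LH15a] J. Leike and M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015. arXiv:1510.04931.

[LH15b] J. Leike and M. Hutter. On the computability of Solomonoff induction and knowledge-seeking. *ALT*, 2015. arXiv:1507.04124.

[LLOH16] J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016. arXiv:1602.07905.

[LMSS56] K. de Leeuw, E. Moore, C. Shannon and N. Shapiro. Computability by probabilistic machines. In *Automata Studies*. Princeton University Press, 1956.

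## A Technical Proofs

*Proof of Theorem 5, Part 3, second claim.* Let $S$ be the event that the output policy is weakly asymptotically optimal for the output discount function. If $P(S)>0$, we may again assume $P(S)>0.9$. Put $\theta_t:=\Gamma_{2t}/\Gamma_t$.

We first show that $\theta_t\to0$ on average, almost surely on $S$. Let $y^0$ be the actions of the policy when all rewards are 0. Their law is computable, so we can compute strings $u_t\in\mathcal B^t$ with $P(y^0_t\cdots y^0_{2t-1}=u_t)<2^{1-t}$. By the Borel–Cantelli lemma there is almost surely an $N$ such that no such match occurs for $t\ge N$.

Consider the environment that pays 1 at time $k$ if $y_t\cdots y_{2t-1}=u_t$ for some $t$ with $N\le t\le k/2$, and pays 0 otherwise. It belongs to $\mathcal M$. The policy earns nothing in it, so its gap is at least $\theta_t$ for all $t\ge N$. This proves the assertion about $\theta_t$.

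Now let $y$ be the actions of the policy in $\mu_a$. With $0/0:=0$, define
$$Q_t(a):=\frac{\sum_{k=t}^{2t-1}\gamma_k[\![y_k\ne a_k]\!]}{\sum_{k=t}^{2t-1}\gamma_k},\qquad \bar Q_n(a):=\mathbf E\,\frac1n\sum_{t\le n}Q_t(a),$$
where the expectation is over the machine's coins. By (4), $Q_t(a)\le\Delta_t(\mu_a,\pi,\gamma)+\theta_t$. Therefore
$$\limsup_{n\to\infty}\bar Q_n(a)\le0.1\quad\text{for every computable }a.\tag{8}$$

On the other hand, $\bar Q_n(a)$ depends only on $a_{<2n}$. It can be effectively approximated from below, since $Q_t(a)$ is computable once its denominator is seen to be positive.

Take any finite string and extend it to $a$ by fresh coin tosses. The action $y_k$ depends on $a$ only through $a_{<k}$. So for $t$ beyond the given string, the mean of $Q_t(a)$ over the fresh tosses is $\frac12[\![\theta_t<1]\!]\ge\frac12(1-\theta_t)$. Hence for all large $n$ some extension has $\bar Q_n>0.4$, and we can find such an $n$ and extension by search. Repeating this with increasing $n$ gives a computable $a$ that violates (8). ∎

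*Proof of Lemma 13.* We use the pigeonhole argument over scales that is familiar from regularity lemmas. Let $K=|\mathcal E|$ and take an integer $J\ge4K/\epsilon^2$. Set $\ell_1:=1$ and $\ell_{j+1}:=2R_j\ell_j$, where the integer $R_j$ satisfies $(1-2^{-K\ell_j})^{R_j}\le\epsilon/2$. Let $G:=\ell_{J+1}$. We consider only times greater than $G$.

Run $\pi$ in all members of $\mathcal E$ side by side. Let $\mathcal F_k$ be generated by the values of $\pi$ on histories of fewer than $k$ cycles. A *split* occurs at time $k$ if two environments with the same history before $k$ return different percepts at $k$. Splits occur at no more than $K-1$ times.

For $j\le J$, call $T$ *$j$-calm* if
$$D(T-\ell_{j+1}+1,T)-D(T-\ell_j+1,T)\le\epsilon.$$
The actual rewards cancel in this difference, so the event lies in $\mathcal F_{T-\ell_j}$. The differences are non-negative and telescope in $j$. Hence each $T$ fails to be $j$-calm for at most $K/\epsilon$ values of $j$.

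Call $T$ *$j$-lucky* if $D(T-\ell_j+1,T)=0$ or a split occurs in $(T-\ell_j,T]$. This event lies in $\mathcal F_T$, and
$$P(T\text{ is }j\text{-lucky}\mid\mathcal F_{T-\ell_j})\ge2^{-K\ell_j}.\tag{9}$$
To see this, group the environments by their history up to time $T-\ell_j$. For each group choose $\ell_j$ actions to which its members do not all respond alike, if there are any. Otherwise choose $\ell_j$ actions that maximise their common reward at time $T$. If $\pi$ plays the chosen actions in one representative of each group, then $T$ is $j$-lucky. This prescribes at most $K\ell_j$ fresh bits, which proves (9).

Let $I_{t,j}:=[t,t+\ell_{j+1})$. Suppose it contains a time $T$ that is both $j$-calm and $j$-lucky, and that no split occurs within distance $G$ of $t$. Then $D(t,T)\le D(T-\ell_{j+1}+1,T)\le\epsilon$, so $t$ is not bad. Thus for all but finitely many bad $t$, and for every $j\le J$, one of two events occurs.

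- $A_{t,j}$: more than half the times in $I_{t,j}$ are not $j$-calm.
- $C_{t,j}$: at least half are $j$-calm, but none of these is $j$-lucky.

Each $T$ lies in at most $\ell_{j+1}$ of the windows $I_{t,j}$. Double counting gives
$$\sum_{j\le J}\#\{t\le n:A_{t,j}\}\le2\sum_{j\le J}\#\{T\le n+G:T\text{ is not }j\text{-calm}\}\le\frac{2K(n+G)}\epsilon.\tag{10}$$

For $C_{t,j}$, let $T_1$ be the first $j$-calm time from $t$ on, and let $T_{i+1}$ be the first from $T_i+\ell_j$ on. On $C_{t,j}$ the window has at least $R_j\ell_j$ calm times, so $T_1,\dots,T_{R_j}$ all lie in it and are all unlucky. The event $T_i=T$ lies in $\mathcal F_{T-\ell_j}$, and on this event the luck of $T_1,\dots,T_{i-1}$ is already determined by $\mathcal F_{T-\ell_j}$. So (9) gives
$$P(C_{t,j}\mid\mathcal F_{t-G})\le(1-2^{-K\ell_j})^{R_j}\le\epsilon/2.$$
Moreover $C_{t,j}\in\mathcal F_{t+G}$. Apply the strong law for bounded martingale differences along each residue class modulo $2G$. It shows that $\{t:C_{t,j}\}$ almost surely has upper density at most $\epsilon/2$.

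Summing over $j$ and using (10), the upper density of the bad times is at most $2K/(J\epsilon)+\epsilon/2\le\epsilon$. ∎

## B Table of Notation

| Symbol | Description |
|---|---|
| $\mathcal M$, $\mathcal M^+$ | Computable deterministic environments; all computable environments |
| $h_t$ | The history before time $t$ |
| $\pi'\sim_t\pi$ | The policies agree before time $t$ |
| $\Gamma_t$, $H_t(p)$ | Tail sum and effective horizon of $\gamma$ |
| $\Delta_t(\mu,\pi,\gamma)$ | Expected gap between the optimal value and the value of $\pi$ at time $t$ |
| $F_{\mu,\gamma}(\pi)$ | Total expected discounted reward |
| $\xi$ | Uniform mixture of a finite class $\mathcal E$ |
| $\beta_n$, $L_n$ | The $n$th geometric rate; the last time at which it is tested |
| $b(n)$ | Number of steps allowed for tests of $\beta_n$ |
| $q_j(n)$, $v_{j,n}$, $(j,n_j)$ | Score, weight and last record |
| $\gamma^{\pi,b}$ | The discount function of Definition 6 |
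| $D(t,T)$ | Reward at time $T$ forgone by following $\pi$ from time $t$, summed over $\mathcal E$ |
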